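# Relevant Keywords Can Replace Labels: The Optimal Rate of Learning from Unlabeled Documents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study text classification when the learner has keywords for a target class, $n$ unlabeled documents, and no labels. The existing guarantee for AUC optimization in this setting treats keyword matches as class-conditional label noise, which an imperfect rule computed from the document cannot produce. We work instead in a model that contains every mixture of unigram language models. Each document has its own hidden probability of containing a keyword, at most $a$ in the negative class and at least $b$ in the positive class. We delete keyword occurrences one at a time and train on the shortened documents with signed weights. For any class of VC dimension $d$, the excess risk in AUC, accuracy and $\mathrm F_1$-measure is at most $(d/n)^{\alpha}$ up to logarithmic factors, where $\alpha=\alpha(a,b)$ is explicit. We prove that this exponent is optimal for AUC and accuracy. For $a=0$ it equals $\frac2\pi\arctan\sqrt b$, and the method needs neither $b$ nor the class prior. Finally, we show how the tail of the document length decides whether polynomial rates are possible in topic models.

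## 1 Introduction

Text classifiers are usually trained on labeled documents, and labels are often the most expensive part of the pipeline. A few keywords are much cheaper. Learning from class descriptions and unlabeled text is called *dataless classification* (Chang et al., 2008). We consider its one-class form, where only the target class has keywords (Jin et al., 2017).

Charoenphakdee et al. (2019a) gave a theoretical framework for this problem. They pseudo-label documents by their similarity to the keywords and maximize the area under the ROC curve (AUC) with a symmetric loss. Their bound assumes that the two pseudo-labeled sets are mixtures of the class-conditional distributions, with positive proportions $\theta>\theta'$. They also argue that the decision threshold cannot be found without further assumptions, and they obtain it from a given class prior.

However, a pseudo-label that is a function of the document creates two sets with disjoint supports. Two mixtures of the above form have disjoint supports only if $\theta=1$ and $\theta'=0$. Deleting the keywords before training, as proposed by Dong et al. (2023), removes this obstruction but leaves a second one. Some relevant documents use the keywords much more often than others, and a model trained on pseudo-labels learns this frequency instead of relevance.

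The same difficulty is known as selection bias in learning from positive and unlabeled data. Guarantees there assume that selection preserves the order of the class posterior (Kato et al., 2019), is partly known (Coudray et al., 2022), or has a parametric form (Rejchel et al., 2024), or that confidence scores are supplied (Kumagai et al., 2026). General analyses of weak supervision use conditional independence given the class (Blum and Mitchell, 1998) or expansion conditions (Lang et al., 2024). We know of no earlier result that gives vanishing excess risk for an arbitrary VC class under unknown, document-dependent keyword rates.

Our goal is to determine how well one can learn in this situation. The key idea is that deleting one keyword occurrence reweights each hidden topic by its keyword rate $q$, and deleting $j$ occurrences reweights it by $q^j$. A signed combination of deletions therefore applies any polynomial in $q$, including one that approximates the class indicator. This leads to three results.

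- We give a framework that learns both the ranking and the threshold. It is consistent without a gap between the keyword rates of the two classes. With a gap $(a,b)$, its excess risk is $\tilde O((d/n)^{\alpha(a,b)})$ (Theorem 5).
- We prove a matching lower bound, which holds even if the class prior is known (Theorem 6). Thus AUC has the same minimax exponent as accuracy.
- For topic models with a general length distribution, we obtain polynomial rates when the length probabilities decay at most exponentially. We rule them out when the tail decays faster than every exponential (Theorem 7).

For example, suppose that the keywords occur only in positive documents, and that each positive topic produces one with probability at least $1/3$. Then the optimal rate is $(d/n)^{1/3}$ up to logarithms.

Several of our tools come from earlier work. Shifting a count to extract moments of a hidden rate goes back to Robbins (1956), and mixtures of count distributions were studied by Loh and Zhang (1996) and Roueff and Rydén (2005). Polynomial estimators, duality and complex analysis are established tools for estimating scalar functionals (Donoho and Liu, 1991; Moitra and Saks, 2013; Polyanskiy et al., 2017; Polyanskiy and Wu, 2019; Wu and Yang, 2019). Our polynomial majorants follow the Chebyshev–Markov–Stieltjes inequalities. Our extremal function adapts the conformal method for approximating the sign function on two intervals (Eremenko and Yuditskii, 2011).

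## 2 Preliminaries

In this section, we fix the notation and recall the evaluation metrics.

### 2.1 Notation

Let $\mathcal X$ be a countable set of documents and $y\in\{-1,1\}$ a label. We write $P$ for the law of a document $x$, and
$$\mu_\pm(S)=\Pr[x\in S,\ y=\pm1],\qquad \pi_\pm=\mu_\pm(\mathcal X)>0 .$$
Without a subscript, $\pi$ is the circle constant.

Let $\mathcal G$ be a class of prediction functions $g:\mathcal X\to\mathbb R$. We identify a classifier with the set that it labels positive, and put
$$\mathcal C=\{\{g>t\}:g\in\mathcal G,\ -\infty\le t<\infty\}.$$
We assume that $\mathcal C$ has VC dimension at most $d$, where $d\ge1$. For a signed measure, $\|\mu\|_{\mathcal C}=\sup_{S\in\mathcal C}|\mu(S)|$. For a power series $f(q)=\sum_jf_jq^j$, we write $\|f\|=\sum_j|f_j|$.

### 2.2 Evaluation Metrics

The classification risk and the $\mathrm F_1$-measure are
$$R(S)=\mu_+(\mathcal X\setminus S)+\mu_-(S),\qquad \mathrm F_1(S)=\frac{2\mu_+(S)}{\pi_++P(S)} .$$
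Let $\ell:\mathbb R\to[0,1]$ be nonincreasing and *symmetric*, meaning that $\ell(z)+\ell(-z)=1$. Examples are the sigmoid loss and the zero-one loss with ties counted as $1/2$. Define
$$\Phi_g(\mu,\mu')=\iint\ell(g(x)-g(x'))\,d\mu(x)\,d\mu'(x'),\qquad R^\ell_{\rm AUC}(g)=\frac{\Phi_g(\mu_+,\mu_-)}{\pi_+\pi_-}.$$
For the zero-one loss, $R^\ell_{\rm AUC}=1-\mathrm{AUC}$. As in Charoenphakdee et al. (2019b), symmetry gives
$$\Phi_g(\mu,\mu)=\tfrac12\mu(\mathcal X)^2 . \tag{1}$$
This identity also holds for signed $\mu$.

## 3 Problem Formulation

In this section, we define the model. Let $N(x)$ be the number of occurrences in $x$ of the keywords $W$. A *deletion rule* $\partial$ is a known, possibly randomized, map that turns a document with $N(x)\ge1$ into a document with one occurrence fewer.

**Definition 1.** A *topic* with *keyword rate* $q$ is a distribution $Q$ on $\mathcal X$ such that, for $x\sim Q$,
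$$\Pr[N(x)\ge1,\ \partial x\in S]=q\,Q(S)\qquad\text{for all }S\subseteq\mathcal X. \tag{2}$$
A *corpus* draws a topic $Q$ from an arbitrary prior and then draws $x\sim Q$. The label is $y=1$ if $q>a$ and $y=-1$ otherwise. The corpus has *gap* $(a,b)$, where $0\le a<b<1$, if $q\notin(a,b)$ almost surely.

Taking $S=\mathcal X$ shows that $q$ is the probability of containing a keyword. Condition (2) says that, within one topic, a matched document looks like a typical document after one deletion. It restores the assumption of unbiased selection, but only inside each hidden topic. There may be infinitely many topics, and the classes may overlap.

**Example 1 (unigram language models).** Draw tokens independently from a distribution $\phi$ until an end-of-text token appears. Let $\partial$ cut the document just before its last keyword. The documents that $\partial$ maps to $x$ consist of $x$, a keyword, and a keyword-free suffix. Summing over suffixes gives (2) with
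$$q=\frac{\phi(W)}{\phi(W)+\phi(\text{end})}.$$
The prior on $\phi$ is arbitrary, so this covers naive Bayes and latent Dirichlet allocation with geometric lengths. Tokens may also be whole sentences, with $W$ the sentences flagged by any heuristic.

**Example 2 (bursts).** Take an arbitrary keyword-free text and append $N$ independent keywords, where $\Pr[N=j]=(1-q)q^j$. Let $\partial$ remove the last one. The rate $q$ may depend on the text and on hidden variables in any way. When $q$ takes only the value $0$ and one positive value, the count follows the K-mixture for content words (Church and Gale, 1995; Katz, 1996).

We observe $n$ independent documents $x_1,\dots,x_n$ and are told either $a$ or the class prior. Some such information is necessary: if $q$ takes three values, either of the two gaps could define the class. When the keywords are specific to the target class, we simply have $a=0$.

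## 4 Proposed Framework

In this section, we describe the three parts of the framework: pseudo-labeling by repeated deletion, AUC optimization, and threshold selection.

### 4.1 Pseudo-labeling by Repeated Deletion

Iterating (2) gives
$$P_j(S):=\Pr[N(x)\ge j,\ \partial^jx\in S]=\mathbb E[q^jQ(S)],\qquad\text{whereas}\quad \mu_-(S)=\mathbb E[\mathbf 1_{[0,a]}(q)\,Q(S)]. \tag{3}$$

One deletion is not enough. Ranking $P_1$ against $P$ orders documents by $P_1(x)/P(x)=\mathbb E[q\mid x]$. Let $a=0$, and suppose that a keyword-free document $x$ always has $q=0.1$, while $x'$ has $q=0.8$ with probability $1/4$ and $q=0$ otherwise. Then $x'$ is ranked first, although $x$ is surely positive and $x'$ is probably negative.

We therefore combine many deletions. For a confidence level $\delta\in(0,1)$, put
$$J=\lceil\log^2n\rceil,\qquad \tau=C_0\sqrt{\frac{d+\log((J+1)/\delta)}{n}},$$
where $C_0\ge1$ is the universal constant in Appendix A.2.

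> **Algorithm 1: Signed pseudo-labeling**
>
> 1. Apply $\partial$ repeatedly to each document. For $0\le j\le J$, set $\hat P_j=\frac1n\sum_{i:N(x_i)\ge j}\delta_{\partial^jx_i}$.
> 2. For a polynomial $f$ of degree at most $J$, write $\hat\mu_f=\sum_jf_j\hat P_j$ and $\hat m(f)=\hat\mu_f(\mathcal X)$.
> 3. If $a$ is given, let $\hat f$ minimize
> $$\hat m(f)+2\tau\|f\|\quad\text{subject to } f\ge\mathbf 1_{[0,a]}\text{ on }[0,1]. \tag{4}$$
> If the class prior is given instead, minimize
> $$\sum_{f=f^-,f^+}\big(|\hat m(f)-\pi_-|+2\tau\|f\|\big)\quad\text{subject to } f^-\le\mathbf 1_{[0,t]}\le f^+\text{ on }[0,1] \tag{5}$$
> over $f^-$, $f^+$ and $t\in\{0,\frac1n,\dots,1\}$, and let $\hat f=f^+$.
> 4. Return $\hat\mu=\hat\mu_{\hat f}$.

Step 3 uses only the histogram of keyword counts. Problem (4), and problem (5) for each $t$, is a semidefinite program of size polynomial in $J$ (Nesterov, 2000). The constraint in (4) makes the bias one-sided. Hence lowering the mean of $f$ lowers the bias, and $b$ need not be known.

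### 4.2 AUC Optimization from Signed Labels

We rank the unlabeled sample against $\hat\mu$:
$$\hat g\in\arg\min_{g\in\mathcal G}\Phi_g(\hat P_0,\hat\mu).$$
Symmetry is useful here in two ways. First, the plug-in risk $\Phi_g(\hat P_0-\hat\mu,\hat\mu)$ contains a term that is quadratic in the weights $\hat f_j$, which can be large. By (1), this term does not depend on $g$. Second, $-\ell(z)=\ell(-z)-1$, so a negative weight amounts to swapping a pair. The objective is thus an ordinary weighted ranking risk, and any supervised model can be trained on it. Our analysis assumes that empirical optima are attained.

### 4.3 Optimizing Accuracy and $\mathrm F_1$-measure

Put $\hat\pi_+=1-\hat\mu(\mathcal X)$, and choose
$$\hat S\in\arg\min_{S\in\mathcal C}\,(2\hat\mu-\hat P_0)(S),\qquad \hat S_{\mathrm F}\in\arg\max_{S\in\mathcal C}\frac{2(\hat P_0-\hat\mu)(S)}{\hat\pi_++\hat P_0(S)}.$$
If $\hat\pi_+\le0$, then $\hat S_{\mathrm F}$ is arbitrary. Both rules select the threshold together with the prediction function.

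## 5 Theoretical Analysis

In this section, we determine the optimal rate. Proofs are in the appendices. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(a,b)$ and may change from line to line.

### 5.1 Estimation Error Bound

The first lemma reduces all metrics to one quantity,
$$\varepsilon=\|\hat\mu-\mu_-\|_{\mathcal C}+\|\hat P_0-P\|_{\mathcal C}.$$

**Lemma 2.** We have $|\hat\pi_+-\pi_+|\le\varepsilon$ and
$$R^\ell_{\rm AUC}(\hat g)-\inf_{\mathcal G}R^\ell_{\rm AUC}\le\frac{2\varepsilon}{\pi_+\pi_-},\qquad R(\hat S)-\inf_{\mathcal C}R\le4\varepsilon,\qquad \sup_{\mathcal C}\mathrm F_1-\mathrm F_1(\hat S_{\mathrm F})\le\frac{16\varepsilon}{\pi_+}.$$

Next, let $\operatorname{bias}(f)=\mathbb E|f(q)-\mathbf 1_{[0,a]}(q)|$.

**Lemma 3 (Uniform deviation bound).** With probability at least $1-\delta$, we have $\|\hat P_0-P\|_{\mathcal C}\le\tau$, and every polynomial $f$ of degree at most $J$ satisfies
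$$|\hat m(f)-\mathbb Ef(q)|\le\tau\|f\|,\qquad \|\hat\mu_f-\mu_-\|_{\mathcal C}\le\operatorname{bias}(f)+\tau\|f\|.$$

The best balance of these two terms defines the exponent. Let
$$A=\frac{4a}{(1+a)^2},\qquad B=\frac{4b}{(1+b)^2},\qquad w(t)=\frac1{(1-t)\sqrt{t(t-A)(B-t)}}.$$
Put $t_0=\int_A^Bt\,w(t)\,dt\big/\int_A^Bw(t)\,dt$ if $a>0$, and $t_0=0$ if $a=0$. Define
$$\alpha=\alpha(a,b)=\frac{\sqrt{(1-A)(1-B)}}{2\pi(1-t_0)}\int_{t_0}^B(t-t_0)\,w(t)\,dt. \tag{6}$$
By Lemma 8 in the appendix, $0<\alpha<1/2$. That lemma also identifies $2\alpha$ as a harmonic measure. It is the largest probability, over starting points in $[a,b]$, that planar Brownian motion reaches the unit circle before $(0,a]\cup[b,1)$.

For $a=0$, the substitution $t=B-u^2$ in (6) gives
$$\alpha(0,b)=\frac2\pi\arctan\sqrt b .$$

| $b$ | 0.1 | 0.2 | 1/3 | 0.5 | 0.9 |
|---|---|---|---|---|---|
| $\alpha(0,b)$ | 0.195 | 0.268 | 1/3 | 0.392 | 0.483 |

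*Table 1: The optimal exponent for class-specific keywords. Fully supervised learning has exponent $1/2$.*

**Lemma 4 (Approximation bound).** Let $n^{-1/2}\le\tau\le c$. There is a polynomial $f$ of degree at most $J$, with $f\ge\mathbf 1_{[0,a]}$ on $[0,1]$, such that
$$\sup_{[0,a]\cup[b,1]}|f-\mathbf 1_{[0,a]}|+\tau\|f\|\le C\tau^{2\alpha}\log^2(1/\tau). \tag{7}$$
If $a>0$, there is also a feasible triple $(f^-,f^+,t)$ for (5) in which both polynomials satisfy (7).

Combining these lemmas gives the main guarantee.

**Theorem 5 (Estimation error bound).** The following hold with probability at least $1-\delta$.

(i) If the corpus has gap $(a,b)$ and $\tau\le c$, then
$$\varepsilon\le C\tau^{2\alpha}\log^2(1/\tau).$$
This holds for rule (4), and also for rule (5) when $a>0$.

(ii) For every corpus, with or without a gap, rule (4) satisfies
$$\varepsilon\le\tau+\inf\{\operatorname{bias}(f)+3\tau\|f\| : f\text{ is feasible for (4)}\}.$$
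For fixed $d$ and $\delta$, the right side tends to zero as $n\to\infty$. If $q$ takes finitely many values, it is $O(\tau)$, with a constant that depends on these values.

Taking $\delta=d/n$ gives $d/n\le\tau^2\le C(d/n)\log(n/d)$ for $n\ge Cd$. By Lemma 2, the expected excess classification risk under a gap is then at most
$$C\,(d/n)^{\alpha}\log^3(n/d). \tag{8}$$
The same bound holds for AUC and the $\mathrm F_1$-measure after division by $\pi_+\pi_-$.

The guarantee is stable under misspecification. If the documents come from a law within total variation $\eta$ of a corpus, then each $P_j(S)$ changes by at most $\eta$. Hence Theorem 5 holds for that corpus with $\tau+\eta$ in place of $\tau$, both in the algorithm and in the bound.

### 5.2 A Matching Lower Bound

**Theorem 6 (Minimax lower bound).** Let $0\le a<b<1$, $d\ge3$ and $n\ge Cd$. There are a finite family of corpora with gap $(a,b)$ and a class $\mathcal G$, whose threshold sets have VC dimension at most $d$, with the following properties.

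1. Every corpus is a mixture of unigram language models. All have the same law of $q$, and $\pi_\pm\ge c$.
2. The class $\mathcal G$ contains $x\mapsto\Pr[y=1\mid x]$ for every corpus in the family.
3. Every learner, whether or not its output lies in the class, has expected excess classification risk at least
$$c\,(d/n)^\alpha/\log^2(n/d)$$
on some corpus in the family. The same holds for the zero-one AUC risk.

Together with (8), this determines the minimax rate up to logarithmic factors. Supervised learning has rate $\sqrt{d/n}$. In the worst case, $n$ unlabeled documents are therefore worth $d(n/d)^{2\alpha}$ labeled ones, up to logarithms. By property 1, knowing the class prior, or the precision and recall of keyword matching, does not improve the exponent.

### 5.3 General Document Lengths

Example 1 has geometric lengths. Now let the length $L$ have a known law $(p_l)_{l\ge0}$. Independently, draw $\phi$ from an arbitrary prior, and then draw $L$ independent tokens from $\phi$. Suppose that $\phi(W)\le s_-$ for negative documents and $\phi(W)\ge s_+$ for positive ones, where $0\le s_-<s_+<1$.

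**Theorem 7.** (i) Suppose that $p_{l+1}\ge\rho p_l$ for all $l$, where $0<\rho<1$. After a randomized preprocessing step, Theorem 5 applies with
$$a=q(s_-),\qquad b=q(s_+),\qquad\text{where}\quad q(s)=\frac{\rho s}{1-\rho+\rho s}.$$

(ii) Suppose that $l^{-1}\log\Pr[L>l]\to-\infty$. For each $n$ there are two such models, on one of which any given learner has expected classification risk at least $n^{-o(1)}$ above the Bayes risk. If $L$ is bounded, the excess is at least a positive constant.

Part (i) covers negative binomial, power-law and discretized log-normal lengths. We do not claim that its exponent is optimal for each length law. Part (ii) covers Poisson and fixed lengths, and it applies even when $\mathcal G$ consists of the two Bayes-optimal functions. Thus variability in length is a resource for learning from keywords.

## 6 Conclusion

We showed that keywords and unlabeled documents suffice for ranking and classification when keyword rates vary arbitrarily within each class, and we found the optimal exponent. The framework needs only repeated deletion, a choice of weights from the keyword counts, and one weighted training run. Our results are theoretical and rely on condition (2), at least approximately. The exact logarithmic factors and the performance on real corpora remain open.

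## References

- A. Blum and T. Mitchell. 1998. Combining labeled and unlabeled data with co-training. *COLT*.
- M.-W. Chang, L. Ratinov, D. Roth, and V. Srikumar. 2008. Importance of semantic representation: Dataless classification. *AAAI*.
- N. Charoenphakdee, J. Lee, Y. Jin, D. Wanvarie, and M. Sugiyama. 2019a. Learning only from relevant keywords and unlabeled documents. *EMNLP-IJCNLP*.
- N. Charoenphakdee, J. Lee, and M. Sugiyama. 2019b. On symmetric losses for learning from corrupted labels. *ICML*.
- K. Church and W. Gale. 1995. Poisson mixtures. *Natural Language Engineering*.
- O. Coudray, C. Keribin, P. Massart, and P. Pamphile. 2022. Risk bounds for PU learning under Selected At Random assumption. arXiv:2201.06277.
- L. Devroye and G. Lugosi. 2001. *Combinatorial Methods in Density Estimation*. Springer.
- C. Dong, Z. Wang, and J. Shang. 2023. Debiasing made state-of-the-art: Revisiting the simple seed-based weak supervision for text classification. arXiv:2305.14794.
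- D. Donoho and R. Liu. 1991. Geometrizing rates of convergence, II. *Annals of Statistics*.
- A. Eremenko and P. Yuditskii. 2011. Polynomials of the best uniform approximation to sgn(x) on two intervals. *Journal d'Analyse Mathématique*.
- Y. Jin, D. Wanvarie, and P. Le. 2017. Combining lightly-supervised text classification models for accurate contextual advertising. *IJCNLP*.
- M. Kato, T. Teshima, and J. Honda. 2019. Learning from positive and unlabeled data with a selection bias. *ICLR*.
- S. Katz. 1996. Distribution of content words and phrases in text and language modelling. *Natural Language Engineering*.
- A. Kumagai, T. Iwata, H. Takahashi, T. Nishiyama, K. Adachi, and Y. Fujiwara. 2026. AUC maximization from biased positive-unlabeled data with confidence. arXiv:2609.10928.
- H. Lang, D. Sontag, and A. Vijayaraghavan. 2024. Theoretical analysis of weak-to-strong generalization. *NeurIPS*.
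- W.-L. Loh and C.-H. Zhang. 1996. Global properties of kernel estimators for mixing densities in discrete exponential family models. *Statistica Sinica*.
- A. Moitra and M. Saks. 2013. A polynomial time algorithm for lossy population recovery. *FOCS*.
- Y. Nesterov. 2000. Squared functional systems and optimization problems. In *High Performance Optimization*.
- Y. Polyanskiy, A. T. Suresh, and Y. Wu. 2017. Sample complexity of population recovery. *COLT*.
- Y. Polyanskiy and Y. Wu. 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- T. Ransford. 1995. *Potential Theory in the Complex Plane*. Cambridge University Press.
- W. Rejchel, P. Teisseyre, and J. Mielniczuk. 2024. Joint empirical risk minimization for instance-dependent positive-unlabeled data. arXiv:2312.16557.
- H. Robbins. 1956. An empirical Bayes approach to statistics. *Third Berkeley Symposium*.
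- F. Roueff and T. Rydén. 2005. Nonparametric estimation of mixing densities for discrete distributions. *Annals of Statistics*.
- Y. Wu and P. Yang. 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.

## A Proof of the Estimation Error Bound

### A.1 Proof of Lemma 2

The bound on $\hat\pi_+$ holds because $\mathcal X\in\mathcal C$.

Let $\psi:\mathbb R\to[0,1]$ be nondecreasing. Each nonempty set $\{\psi\circ g>s\}$ belongs to $\mathcal C$ or is a decreasing limit of members of $\mathcal C$. Integrating over $s\in[0,1]$ gives $|\int\psi\circ g\,d\mu|\le\|\mu\|_{\mathcal C}$ for every finite signed measure $\mu$. Now write
$$\Phi_g(\hat P_0,\hat\mu)-\Phi_g(P,\mu_-)=\Phi_g(\hat P_0,\hat\mu-\mu_-)+\Phi_g(\hat P_0-P,\mu_-).$$
The first term integrates a function $\psi\circ g$ against $\hat\mu-\mu_-$. The second integrates a function $1-\psi\circ g$ against $\hat P_0-P$, which has total mass zero. So the sum is at most $\varepsilon$ in absolute value. By (1),
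$$\Phi_g(P,\mu_-)=\pi_+\pi_-R^\ell_{\rm AUC}(g)+\pi_-^2/2,$$
and the AUC bound follows.

Next, $R(S)=\pi_++(2\mu_--P)(S)$. The second term is estimated within $2\varepsilon$ uniformly over $\mathcal C$, which gives the bound on $R$.

The $\mathrm F_1$ bound is trivial if $\varepsilon>\pi_+/2$. Otherwise the empirical denominator is at least $\pi_+/2$, while the numerator and the denominator each have error at most $2\varepsilon$. Since $\mathrm F_1\le1$, the ratio has error at most $8\varepsilon/\pi_+$, uniformly over $\mathcal C$. ∎

### A.2 Proof of Lemma 3

We use the standard VC inequality (see Devroye and Lugosi, 2001). For a class of events of VC dimension at most $d$, with probability at least $1-\delta'$, all empirical frequencies are within $C_0\sqrt{(d+\log(1/\delta'))/n}$ of their probabilities.

Regard a document and its chain of deletions as one observation. For fixed $j$, the events $\{N(x)\ge j,\ \partial^jx\in S\}$ with $S\in\mathcal C$ have VC dimension at most $d$. A union bound gives $\max_{j\le J}\|\hat P_j-P_j\|_{\mathcal C}\le\tau$ with probability at least $1-\delta$. On this event, (3) implies
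$$|\hat\mu_f(S)-\mathbb E[f(q)Q(S)]|\le\tau\|f\|\qquad(S\in\mathcal C).$$
Taking $S=\mathcal X$ gives the bound on $\hat m(f)$. The other bound follows from $|\mathbb E[f(q)Q(S)]-\mu_-(S)|\le\operatorname{bias}(f)$. ∎

### A.3 The Extremal Function

Let $\mathbb D$ be the open unit disc. Put $E=[0,a]\cup[b,1)$ if $a>0$, and $E=[b,1)$ if $a=0$.

We use the extended maximum principle (Ransford, 1995). If a subharmonic function on a bounded domain is bounded above, and its upper limit is nonpositive at all but finitely many boundary points, then it is nonpositive.

**Lemma 8.**

(a) There is a harmonic function $h:\mathbb D\setminus E\to(0,1)$ with boundary value $0$ on $E$ and $1$ on the unit circle minus $\{1\}$. On $[a,b]$ it increases up to a point $q^*$ and then decreases, with $h(q^*)=2\alpha$. Here $q^*=0$ if $a=0$.

(b) There is $\beta\ge0$ with the following property. For every $m>0$ with $m\beta\in\pi\mathbb Z$, some analytic function $G$ on $\mathbb D$ is real on $(-1,1)$ and satisfies
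$$|G|\le e^m\text{ on }\mathbb D,\qquad |G|\le1\text{ on }E,\qquad G=\cosh(mh)\text{ on }[a,b].$$

(c) If $H$ is analytic with $|H|\le M$ on $\mathbb D$ and $|H|\le\epsilon\le M$ on $E$, then $|H|\le\epsilon(M/\epsilon)^{2\alpha}$ on $[0,1)$.

(d) Let $(a,b)$ range over a compact subset of $\{0<a<b<1\}$ or of $\{0=a<b<1\}$. Then $\alpha$ is Lipschitz, $b-q^*$ is bounded away from zero, and $h'$ is uniformly bounded within a fixed distance of $q^*$. In the first case $\beta$ is bounded away from zero, and in the second $\beta=0$.

*Proof.* The map $\kappa(z)=4z/(1+z)^2$ sends the upper half-disc conformally onto the upper half-plane. It sends $(-1,1)$ increasingly onto $(-\infty,1)$, and the upper semicircle onto $(1,\infty)$. On the upper half-plane define
$$\Psi(\zeta)=\lambda\int_\zeta^B(t-t_0)\,w(t)\,dt,\qquad \lambda=\frac{\sqrt{(1-A)(1-B)}}{\pi(1-t_0)},$$
using the branch of $w$ that is positive on $(A,B)$. The integrand is integrable at $0$, $A$ and $B$, and it is $O(|t|^{-3/2})$ at infinity. So $\Psi$ extends continuously to $\infty$ and to every real point except $1$. Its boundary values are as follows.

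- On $[A,B]$, $\Psi$ is real and $\Psi(B)=0$. It increases up to $\Psi(t_0)=2\alpha$ and then decreases. If $a>0$, the choice of $t_0$ gives $\Psi(A)=0$.
- On $(B,1)$, and on $(0,A)$ if $a>0$, the integrand is purely imaginary. Hence $\operatorname{Re}\Psi=0$ there.
- Near $1$,
$$\Psi'(\zeta)=\frac{i\lambda(\zeta-t_0)}{(\zeta-1)\sqrt{\zeta(\zeta-A)(\zeta-B)}},$$
which has residue $i/\pi$. Thus $\operatorname{Re}\Psi$ equals $-\arg(\zeta-1)/\pi$ plus a continuous function. It stays bounded and rises by $1$ across this point. The integrand is purely imaginary on $(1,\infty)$, so $\operatorname{Re}\Psi=1$ there.
- On $(-\infty,0)$ the integrand is real, so $\operatorname{Im}\Psi$ is constant. Its absolute value is $\beta=\lambda\int_0^A(t_0-t)|w(t)|\,dt$.

Set $h=\operatorname{Re}\Psi\circ\kappa$ on the upper half-disc, and $h(\bar z)=h(z)$. The imaginary part of $\Psi\circ\kappa$ is constant on each component of $(-1,1)\setminus E$. By Schwarz reflection, $h$ is harmonic on $\mathbb D\setminus E$. It is bounded and has the stated boundary values, so $0<h<1$ by the maximum principle. This proves (a).

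For (b), let $G=\cosh(m\,\Psi\circ\kappa)$. When $m\beta\in\pi\mathbb Z$, the list above shows that $G$ is continuous and real on all of $(-1,1)$. It therefore extends to $\mathbb D$ by reflection. The bounds follow from $|\cosh\zeta|\le\cosh(\operatorname{Re}\zeta)$.

For (c), apply the maximum principle to $\log|H|-\log\epsilon-h\log(M/\epsilon)$ on $\mathbb D\setminus E$, and use $h\le2\alpha$ on $[a,b]$.

For (d) with $a>0$, the substitution $t=A+(B-A)\sin^2\vartheta$ turns $w(t)\,dt$ into $2\,d\vartheta/((1-t)\sqrt t)$. Hence $t_0\in(A,B)$ and $\alpha$ are smooth in $(a,b)$. The claims about $q^*$, $h'$ and $\beta$ follow from the formulas for $\Psi'$ and $\beta$. For $a=0$, use $\Psi'(t)=-\lambda/((1-t)\sqrt{B-t})$ and the closed form of $\alpha$. ∎

### A.4 Proof of Lemma 4

Let $\Lambda=\log(1/\tau)$ and $r=1-1/\Lambda$. Apply Lemma 8 to the pair $(ra,rb)$. By (d), we can choose an admissible $m\in[\Lambda/2-C,\Lambda/2]$. Put $U(q)=G(rq)^2$. Then $U\ge0$ on $[0,1]$, $U\le1$ on the set $E$ belonging to $(a,b)$, and $U$ is unimodal on $[a,b]$.

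By (d), we have $h(rq)\ge2\alpha(a,b)-C/\Lambda$ for $q$ in an interval of length $1/\Lambda$ to the right of the peak of $U$. Since $\cosh^2u\ge e^{2u}/4$,
$$\int_a^bU\ge c\,\tau^{-2\alpha}/\Lambda .$$

Cauchy's estimate bounds the Taylor coefficients by $|U_j|\le e^{2m}r^j\le r^j/\tau$. Hence $\|U\|\le\Lambda/\tau$. Also $J\ge4\Lambda^2$, because $\tau\ge n^{-1/2}$. Therefore
$$\sum_{j\ge J}|U_j|\le\Lambda r^J/\tau\le\Lambda\tau^3\le1 .$$
The polynomial $V(q)=2+\sum_{j<J}U_jq^j$ thus satisfies $1+U\le V\le3+U$ on $[0,1]$, and $\|V\|\le2+\Lambda/\tau$. Define
$$Z=\int_a^1V\ \ge\ c\,\tau^{-2\alpha}/\Lambda,\qquad f(q)=\frac1Z\int_q^1V .$$
The polynomial $f$ decreases on $[0,1]$, with $f(a)=1$ and $f(1)=0$. So $f\ge\mathbf 1_{[0,a]}$. Since $V\le4$ on $E$, the supremum in (7) is at most $4/Z$. Finally, $\|f\|\le2\|V\|/Z$. These bounds prove (7).

Now let $a>0$, and let $t$ be a grid point within $1/n\le\tau^2$ of the peak of $U$. Near the peak, $|(\log U)'|\le C\Lambda$. Together with unimodality, this gives $U(s)\le2U(q)$ whenever $a\le s\le q\le t$ or $t\le q\le s\le b$.

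For $q\in[a,t]$, apply this to $1-f(q)=Z^{-1}\int_a^qV$. For $q\in(t,b]$, apply it to the definition of $f(q)$. In both cases,
$$|f(q)-\mathbf 1_{[0,t]}(q)|\le\frac{4+2U(q)}Z\le\frac{4V(q)}Z .$$
The same bound holds on $[0,a]\cup[b,1]$, where the error is at most $4/Z$. Hence $f^\pm=f\pm4V/Z$ are feasible for (5). They satisfy (7) by the bounds on $V$, $\|V\|$ and $Z$. ∎

### A.5 Proof of Theorem 5

We work on the event of Lemma 3. Every $f$ that is feasible for (4) has $\operatorname{bias}(f)=\mathbb Ef(q)-\pi_-$. Therefore
$$\begin{aligned}\operatorname{bias}(\hat f)+\tau\|\hat f\|&\le\hat m(\hat f)+2\tau\|\hat f\|-\pi_-\\&\le\hat m(f)+2\tau\|f\|-\pi_-\\&\le\operatorname{bias}(f)+3\tau\|f\|.\end{aligned}$$
With Lemma 3, this is the inequality in (ii). Lemma 4 then gives (i) for rule (4).

For rule (5), let $\Gamma$ be the optimal value. Any feasible triple has objective at most $\sum_\pm(\operatorname{bias}(f^\pm)+3\tau\|f^\pm\|)$. So $\Gamma\le C\tau^{2\alpha}\log^2(1/\tau)$ by Lemma 4. At the optimum, put $e_\pm=|\mathbb Ef^\pm(q)-\pi_-|$. Then $\sum_\pm(e_\pm+\tau\|f^\pm\|)\le\Gamma$. The intervals $[0,t]$ and $[0,a]$ are nested, and $\mathbb Ef^-\le\Pr[q\le t]\le\mathbb Ef^+$. Hence
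$$\operatorname{bias}(f^+)\le\mathbb E(f^+-f^-)+|\Pr[q\le t]-\pi_-|\le2(e_++e_-).$$
Lemma 3 now gives $\varepsilon\le2\Gamma+\tau$, which completes (i).

For consistency, take continuous functions $\varphi_k$ that decrease to $\mathbf 1_{[0,a]}$. By the Weierstrass theorem, some polynomial lies between $\varphi_k$ and $\varphi_k+1/k$. Its bias tends to zero as $k\to\infty$, by dominated convergence. Since $J\to\infty$ and $\tau\to0$, the infimum in (ii) tends to zero.

Finally, suppose that $q$ takes finitely many values. By interpolation, choose a polynomial $D$ that vanishes at the values $q\le a$ and equals $(q-a)^{-1/2}$ at the values $q>a$. Then $f(q)=(1+(a-q)D(q)^2)^2$ has zero bias and is feasible for all large $n$. ∎

## B Proof of the Minimax Lower Bound

In this appendix, put
$$k=\lfloor d/3\rfloor,\qquad \tau=\sqrt{k/(32n)},\qquad \Lambda=\log(1/\tau),\qquad r=1-1/\Lambda.$$
Since $n\ge Cd$, we may assume that $\tau$ is small, and in particular that $b<r^2$. Let $K=[0,a]\cup[b,r]$, and let $y(q)$ be the label of the rate $q\in K$.

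### B.1 A Perturbation with Small Moments

**Lemma 9.** There is a signed measure $\sigma$ on $K$ with $|\sigma|(K)\le1$ such that
$$\Big|\int q^j\,d\sigma\Big|\le\tau r^j\quad\text{for all }j\ge0,\qquad \int y\,d\sigma\ge c\,\tau^{2\alpha}/\Lambda .$$

*Proof.* On the continuous functions on $K$, define the seminorm
$$\mathsf p(\varphi)=\inf_f\Big(\sup_K|\varphi-f|+\tau\sum_j|f_j|r^j\Big),$$
where $f$ ranges over real polynomials. By the Hahn–Banach theorem, some linear functional is dominated by $\mathsf p$ and takes the value $\mathsf p(y)$ at $y$. We have $\mathsf p(\varphi)\le\sup_K|\varphi|$ and $\mathsf p(q^j)\le\tau r^j$. So the functional is a measure with the required mass and moment bounds.

It remains to bound $\mathsf p(y)$ from below. Suppose that $\sup_K|y-f|\le\epsilon$ and $\tau\sum_j|f_j|r^j\le\epsilon$, where $\epsilon\le1/2$. Then $|f(z)|\le\epsilon/\tau$ for $|z|\le r$.

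If $a=0$, let $H(z)=f(rz)-1$. Since $\epsilon/\tau\ge|f(0)|\ge1/2$, we have $|H|\le3\epsilon/\tau$ on $\mathbb D$. Also $|H|\le\epsilon$ on $[b/r,1)$. Lemma 8(c) and (d) give
$$1\le|H(0)|\le\epsilon(3/\tau)^{2\alpha+C/\Lambda}\le C\epsilon\tau^{-2\alpha}.$$

If $a>0$, let $H(z)=f(rz)-f(r^2z)$. Then $|H|\le2\epsilon/\tau$ on $\mathbb D$, and $|H|\le2\epsilon$ on $[0,a]\cup[b/r^2,1)$. As before, $|H|\le C\epsilon\tau^{-2\alpha}$ on $[0,1)$. For $l=\lceil\Lambda\log(b/a)\rceil$ we have $br^l\le a$, and so
$$1\le f(b)-f(br^l)=\sum_{i=0}^{l-1}H(br^{i-1})\le C\Lambda\epsilon\tau^{-2\alpha}.$$
In both cases $\epsilon\ge c\tau^{2\alpha}/\Lambda$. ∎

### B.2 Proof of Theorem 6

**Two laws for the keyword rate.** Let
$$m_0=\int\frac{1-r}{1-q}\,d\sigma,\qquad \sigma'=\frac{1-r}{1-q}\,\sigma-m_0\delta_r .$$
Expanding $1/(1-q)$ as a series shows that $|m_0|\le\tau$. Thus $\sigma'$ has total mass zero, $|\sigma'|(K)\le2$, and
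$$\Big|\int(1-q)q^j\,d\sigma'\Big|\le2\tau(1-r)r^j .$$
Since $2\alpha<1$, we also have
$$\Delta:=\int(1-q)\,y\,d\sigma'=(1-r)\Big(\int y\,d\sigma-m_0\Big)\ge\frac{c\,\tau^{2\alpha}}{\Lambda^2}\ge\frac{c\,(d/n)^\alpha}{\log^2(n/d)} .$$

Define
$$\nu=|\sigma'|+\delta_r+\frac3{1-b}\delta_b+\xi\delta_0,\qquad \xi=3+\int(1-q)\,y\,d(|\sigma'|+\delta_r)\in[1,6].$$
Then $\int(1-q)y\,d\nu=0$, and the total mass $T$ of $\nu$ lies in $[1,C]$. The measures $\nu_\pm=(\nu\pm\sigma')/T$ are probability measures. Their count laws $p_\pm(j)=\int(1-q)q^j\,d\nu_\pm$ satisfy
$$p_\pm(j)\ge(1-r)r^j/T,\qquad |p_+(j)-p_-(j)|\le4\tau(1-r)r^j/T .$$
Hence their $\chi^2$-divergence, and so their Kullback–Leibler divergence, is at most $16\tau^2$ in either direction.

**The corpora.** Take one keyword and $2k$ ordinary words $u_{i,s}$, where $1\le i\le k$ and $s=\pm1$. For $v\in\{\pm1\}^k$, draw $(i,s)$ uniformly and then draw $q\sim\nu_{sv_i}$. Use the unigram model that gives probabilities $1/2$, $q/2$ and $(1-q)/2$ to $u_{i,s}$, the keyword and the end token. Its keyword rate is $q$. For every $v$ the law of $q$ is $\nu/T$, so $\pi_\pm\ge1/T$. This proves property 1.

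Let $\mathcal G$ consist of the $2^k$ class posteriors, set to zero on documents of probability zero. The threshold sets of each function form a chain, so $\mathcal C$ realizes at most $2^k(l+1)$ patterns on $l$ points. Its VC dimension is therefore at most $2k+1\le d$. This proves property 2.

**Indistinguishability.** We follow Assouad's method. Given $(i,s,N)$, the law of the document does not depend on $v$. So flipping one coordinate of $v$ changes the sample law by at most $16n\tau^2/k=1/2$ in Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance is at most $1/2$.

Let $x_i^+$ and $x_i^-$ be the one-word documents $u_{i,v_i}$ and $u_{i,-v_i}$. For a learned function $\hat g$, put
$$I=\{i:\hat g(x_i^+)\le\hat g(x_i^-)\}.$$
The events $\{i\in I\}$ for the two values of $v_i$ cover all outcomes. For uniformly random $v$, it follows that $\mathbb E|I|\ge k/4$.

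A topic produces its one-word document with probability $(1-q)/4$. Writing $\gamma=1/(8kT)$, we obtain
$$(\mu_+-\mu_-)(x_i^\pm)=\pm\gamma\Delta,\qquad P(x_i^\pm)\ge\gamma .$$

**Accuracy.** Let $\hat g$ be the indicator of the learned classifier. For each $i\in I$, one of $x_i^\pm$ receives the label opposite to the Bayes label. So the excess risk is at least $|I|\gamma\Delta$, whose expectation is at least $c\Delta$.

**AUC.** The excess of $\Phi_{\hat g}(\mu_+,\mu_-)$ over its Bayes value is a sum of nonnegative terms, one for each unordered pair of documents. A pair with $\hat g(x_i^+)\le\hat g(x_j^-)$ contributes at least half of
$$\mu_+(x_i^+)\mu_-(x_j^-)-\mu_-(x_i^+)\mu_+(x_j^-)=\frac{\gamma\Delta}2\big(P(x_i^+)+P(x_j^-)\big)\ge\gamma^2\Delta .$$
For $i,j\in I$, we cannot have both $\hat g(x_i^+)>\hat g(x_j^-)$ and $\hat g(x_j^+)>\hat g(x_i^-)$, since adding them contradicts the definition of $I$. Hence at least $|I|^2/2$ pairs contribute. By Jensen's inequality, the expected excess is at least $(k/4)^2\gamma^2\Delta/4\ge c\Delta$.

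Both bounds hold on average over $v$, so each holds for some $v$. This proves property 3. ∎

## C Proof of Theorem 7

**Part (i).** Put $p'_l=(p_l-\rho p_{l-1})/(1-\rho)$, with $p_{-1}=0$. These numbers are nonnegative and sum to one, and
$$p_l=\sum_{j\le l}p'_j(1-\rho)\rho^{l-j}.$$
So $L$ has the law of $L'+L''$, where $L'\sim p'$ and $L''$ is an independent geometric variable. For each document, the learner samples $L'$ from its conditional law given $L$ and places a marker after token $L'$. Prediction functions ignore the marker, so $d$ is unchanged.

Let $N$ count the keywords after the marker, and let $\partial$ cut just before the last of them. Fix $\phi$, write $s=\phi(W)$, and let $Q$ be the law of the marked document. The documents that $\partial$ maps to $x$ have total probability
$$Q(x)\,\rho s\sum_{j\ge0}\big(\rho(1-s)\big)^j=q(s)\,Q(x).$$
Thus (2) holds. Since $q(s)$ is increasing, the marked documents form a corpus with the stated gap.

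**Part (ii).** Here constants depend on $p$ and $s_+$. Use one keyword, of frequency $s$, and one other word. Fix $l_0$ with $p_{l_0}>0$. Let $k\ge\max(l_0,1)$ be the least integer with $\Pr[L>k]\le1/(2n)$. Then $k=o(\log n)$, and $k$ is bounded if $L$ is bounded.

Take the nodes $s_i=s_++i(1-s_+)/k$ for $0\le i\le k$. Let $\omega_i$ be their Lagrange weights for extrapolation to $0$. Then
$$\sum_i|\omega_i|\le\Big(\frac k{1-s_+}\Big)^k\sum_i\frac1{i!\,(k-i)!}\le\Big(\frac{2e}{1-s_+}\Big)^k .$$
Let $\sigma$ be $\delta_0-\sum_i\omega_i\delta_{s_i}$, scaled so that $|\sigma|$ has total mass one. It annihilates all polynomials of degree at most $k$, and $\sigma(\{0\})\ge C^{-k}$.

Put $\chi(0)=-1$, and $\chi(s)=(1-s)^{l_0}$ for $s\ge s_+$. Then $\int\chi\,d\sigma=-2\sigma(\{0\})$. The measure
$$\nu=|\sigma|+(1-s_+)^{-l_0}\delta_{s_+}+\Big(1+\int\chi\,d|\sigma|\Big)\delta_0$$
satisfies $\int\chi\,d\nu=0$ and has total mass $T\le C$. Use the priors $(\nu\pm\sigma)/T$ for $s$.

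The probability of a given document of length at most $k$ is a polynomial in $s$ of degree at most $k$. It is therefore the same under both priors. So the two sample laws are within $n\Pr[L>k]\le1/2$ in total variation.

For the keyword-free document $x_0$ of length $l_0$,
$$(\mu_+-\mu_-)(x_0)=\mp2p_{l_0}\sigma(\{0\})/T .$$
The two models thus give $x_0$ opposite Bayes labels. Under one of them, the learner chooses the wrong label with probability at least $1/4$. Its expected excess risk is at least $cC^{-k}$. This is $n^{-o(1)}$, and it is bounded below by a positive constant when $L$ is bounded. ∎
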